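\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{construction}{Construction}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\textsc{CC-Multi-Winner}}
\newcommand{\MO}{\textsc{Monroe-Multi-Winner}}
\newcommand{\TS}{\textsc{Tight Subgraph}}

\title{Parameterized Dichotomies for the Chamberlin-Courant Rule and the Monroe Rule on Hereditary Preference Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Roy [arXiv '22] showed that winner determination under the Chamberlin-Courant (CC) rule and the Monroe rule is W[1]-hard for the sum $\beta$ of misrepresentations. We determine which preference restrictions remove this hardness. The classification covers every domain closed under deleting alternatives and under deleting or copying voters, where misrepresentations are integers that are given in the input and strictly increase along each preference order. On each such domain, each rule is either solvable in $f(\beta)\cdot|I|^{O(1)}$ time for some function $f$, or it is W[1]-hard and, assuming the ETH, not solvable in $f(\beta)\cdot|I|^{O(\beta^{1-\varepsilon})}$ time for any $\varepsilon>0$. Explicit forbidden patterns mark the border, and they differ for the two rules. For Borda misrepresentations, we obtain that both rules are fixed-parameter tractable on 2-Euclidean and 2-crossing preferences, whereas both lower bounds hold on 3-Euclidean and 3-crossing preferences.
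\end{abstract}

\section{Introduction}

A \emph{preference profile} consists of a set $C$ of $m$ alternatives and a set $V$ of $n$ voters, each with a linear order on $C$. A \emph{misrepresentation function} $\mu\colon V\times C\to\mathbb N$ is zero on each voter's first choice and strictly increases along her order. The standard example is the \emph{Borda} function, whose value $\mu(v,c)$ is the \emph{rank} of $c$, i.e., the number of alternatives that $v$ prefers to $c$. The \emph{cost} of an assignment $\omega\colon V\to C$ is $\sum_v\mu(v,\omega(v))$, and the alternatives in $\omega(V)$ are \emph{used}.

An instance $I$ of \CC{} consists of a profile, a function $\mu$, and integers $k$ and $\beta$. It asks for an assignment of cost at most $\beta$ that uses at most $k$ alternatives.\footnote{Chen and Roy require exactly $k$. If there are more than $k$ distinct first choices, every optimal assignment uses exactly $k$ alternatives. Otherwise our version is trivial and theirs is a minimum-cost matching problem.} In \MO{}, exactly $k$ alternatives must be used, and each must represent $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters.

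Brute force solves both problems in $|I|^{O(\beta)}$ time. Betzler et al.~\cite{BSU} asked whether they are fixed-parameter tractable for $\beta$, and Chen and Roy~\cite{CR} proved them W[1]-hard. That reduction is free to choose the preferences, which raises the question of \emph{which electorates} make a nearly perfect committee hard to find. We answer this question for all hereditary domains. A \emph{hereditary domain} is a class of profiles closed under renaming, deleting alternatives, deleting voters, and copying voters. Single-peaked, $s$-crossing, $s$-Euclidean, and group-separable profiles are examples.

Chen and Roy encode a graph in the first two positions of the orders, and our criteria start from this idea. The \emph{top graph} of a profile is the digraph on $C$ with an arc $a\to b$ whenever some voter, a \emph{witness} of the arc, has an order that begins with $a\succ b$.
\begin{itemize}
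\item An \emph{$\ell$-crown of order $t$} consists of \emph{hubs} $u_1,\dots,u_t,w_1,\dots,w_t$ and, for each pair $(i,j)$, a path $u_i=a_0,a_1,\dots,a_\ell=w_j$ in the top graph. All hubs and inner alternatives are distinct. The two end arcs of each path point to the hubs, and the other arcs may have either direction.
\item A crown is \emph{alternating} if the directions alternate along every path.
\item A \emph{capped} $\ell$-crown, $\ell\ge4$, is defined like a crown, except that the second and the second-to-last arcs of each path need not be in the top graph. These \emph{capped arcs} are $a_1\to a_2$ and $a_{\ell-1}\to a_{\ell-2}$, and their witnesses have orders beginning with $a_1\succ a_0\succ a_2$ and $a_{\ell-1}\succ a_\ell\succ a_{\ell-2}$.
\end{itemize}
A domain \emph{has $\ell$-crowns} if its profiles contain $\ell$-crowns of every order, and it \emph{has crowns} if this holds for some fixed $\ell$. The same wording applies to alternating and capped crowns.

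We call a problem \emph{tractable} if it can be solved in $f(\beta)\cdot|I|^{O(1)}$ time for some function $f$. We call it \emph{intractable} if it is W[1]-hard for $\beta$ and, unless the Exponential Time Hypothesis (ETH) fails, cannot be solved in $f(\beta)\cdot|I|^{O(\beta^{1-\varepsilon})}$ time for any $f$ and any $\varepsilon>0$. In the first two theorems, $\mu$ is part of the input.

\begin{theorem}\label{thm:cc}
On a hereditary domain $\D$, \CC{} is intractable if $\D$ has alternating crowns, and tractable otherwise.
\end{theorem}

\begin{theorem}\label{thm:mo}
On a hereditary domain $\D$, \MO{} is intractable if $\D$ has crowns or capped crowns, and tractable otherwise.
\end{theorem}

The two algorithms are correct on all profiles and need no description of $\D$. Only the bound $f$ depends on $\D$, and for arbitrary $\D$ we do not claim that it is computable. The reductions run in polynomial time even if $\D$ is undecidable. The criteria are different: Section~\ref{sec:mo} gives a domain on which CC is tractable and Monroe is intractable.

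The algorithms apply in particular to the Borda function. We prove the lower bounds for Borda under either of two additional conditions. To \emph{add a blocker} means to insert a new alternative at any position of one voter's order and at the end of all other orders.

\begin{theorem}\label{thm:borda}
Let $\D$ be a hereditary domain, and restrict $\mu$ to be the Borda function.
\begin{enumerate}
\item[(a)] If $\D$ has $2$-crowns, then both problems are intractable on $\D$.
\item[(b)] If $\D$ is closed under adding blockers, then Theorems~\ref{thm:cc} and~\ref{thm:mo} remain true for $\D$.
\end{enumerate}
\end{theorem}

We leave the Borda case open on the remaining domains that have the respective crowns. The following familiar domains, whose definitions are recalled in Section~\ref{sec:borda}, are all settled.

\begin{corollary}\label{cor}
Both problems are tractable on $2$-Euclidean profiles, on $2$-crossing profiles, and on profiles whose voters split into a fixed number of single-peaked groups. Both are intractable, even for the Borda function, on $3$-Euclidean, on $3$-crossing, and on group-separable profiles.
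\end{corollary}

\section{Related Works}

The closest work is that of Chen and Roy~\cite{CR}. Their reductions turn a clique size $h$ into $\beta=\Theta(h^3)$ for CC and $\beta=\Theta(h^4)$ for Monroe. Under the ETH, this excludes the exponents $o(\beta^{1/3})$ and $o(\beta^{1/4})$. Theorem~\ref{thm:borda}(a) raises both to $\beta^{1-\varepsilon}$, which almost matches brute force. We borrow from them the private blockers and the idea of trading many edge alternatives for few vertex alternatives.

Restricted domains have mostly been studied one at a time; see the survey of Elkind et al.~\cite{ELP}. CC is polynomial-time solvable on single-peaked~\cite{BSU}, single-crossing~\cite{SYFE}, and 2-crossing~\cite{CW} profiles, and NP-hard on group-separable profiles~\cite{FKO}. Monroe is NP-hard already on single-crossing profiles~\cite{SYFE}. Sornat et al.~\cite{SVX} and Chen et al.~\cite{CHS} take the distance to such a domain as the parameter. We are not aware of an earlier classification of all hereditary domains for either rule.

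Our theorems resemble the result that first-order model checking on a subgraph-closed class is tractable when the class is nowhere dense and hard otherwise~\cite{DKT,GKS}. Nowhere denseness is not the border here, since CC is tractable on some domains whose top graphs contain bounded-length subdivisions of all cliques. The name \emph{crown} comes from Kreutzer and Tazari~\cite{KT}, whose crowns correspond to $\ell=2$. Our ETH bound routes an instance through a fixed pattern, in the spirit of Marx~\cite{Marx}. It also combines the subspace designs of Guruswami and Kopparty~\cite{GK} with a Brascamp--Lieb inequality~\cite{CDKSY}, as Brakensiek et al.~\cite{BCDZ} did for list recovery.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. A voter's first choice is her \emph{top}, and a \emph{top} is an alternative that some voter ranks first. All reductions start from the following promise problem.

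\begin{quote}
\TS\\
\textbf{Input:} A bipartite graph $H$, an even integer $g>0$, and an integer $\Delta\ge7$.\\
\textbf{Yes:} $H$ has a $\Delta$-regular subgraph on $g$ vertices.\\
\textbf{No:} Every nonempty subgraph on at most $g$ vertices has average degree less than $\Delta$.
\end{quote}
Throughout, $d:=g(\Delta-2)/2$. By adding isolated edges, we assume that $|E(H)|>g\Delta/2$. The next lemma is proved in Section~\ref{sec:eth}.

\begin{lemma}\label{lem:source}
\TS{} is W[1]-hard for $g\Delta$. Unless the ETH fails, it cannot be solved in $f(g\Delta)\cdot|H|^{O((g\Delta^3)^{1-\varepsilon})}$ time for any $f$ and any $\varepsilon>0$.
\end{lemma}

To prove intractability, it therefore suffices to give a polynomial-time reduction with $\beta=O(g\Delta^3)$.

\paragraph{Ramsey arguments.}
We use the product Ramsey theorem~\cite{GRS} in the following form. Color the pairs $(J,J')$, where $J$ is a set of one to three rows of a grid and $J'$ is a set of one to three columns, with a fixed number of colors. If the grid is large enough, it has a $t\times t$ subgrid on which the color depends only on $|J|$ and $|J'|$. We call a function on the cells of a grid a \emph{symbol}.

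\begin{lemma}\label{lem:clean}
Let $t\ge3$. Consider a fixed number of symbols on a sufficiently large grid, and a coloring of the cells with a fixed number of colors. On some $t\times t$ subgrid, the coloring is constant and any two symbols are equal or have disjoint images. Moreover, each symbol is either injective on this subgrid (we call it \emph{private}) or independent of the row or of the column.
\end{lemma}

\begin{proof}
Color $(J,J')$ by the cell colors and by the equalities among symbol values on $J\times J'$, naming rows and columns by their relative positions. Pass to a subgrid as above. Suppose that $x(i,j)=y(i',j')$ with $i<i'$. Then $x(i_1,j)=y(i_3,j')=x(i_2,j)$ for all rows $i_1<i_2<i_3$. Hence $x$ is independent of the row, and symmetrically so is $y$. The same argument applies to columns. Thus, whenever $x(i,j)=y(i',j')$, both symbols are independent of each coordinate in which the two cells differ. It follows that $x(i,j)=y(i,j)$, and so $x=y$. Taking $y=x$ gives the last statement.
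\end{proof}

Note that a symbol that is not private takes each of its values on at least $t$ cells.

\begin{lemma}\label{lem:build}
Suppose that a hereditary domain $\D$ has ordinary, alternating, or capped $\ell$-crowns. Given $t$, one can compute in $t^{O(1)}$ time a profile in $\D$ that consists of such a crown of order $t$ with one witness per arc. All paths are oriented alike. How a voter compares two alternatives depends only on their positions on their paths and on the relative order of the rows $i$ and of the columns $j$ involved.
\end{lemma}

\begin{proof}
Take a large crown, give each arc its own witness, and delete everything else. Color $(J,J')$ by the subprofile and the orientations of the paths in $J\times J'$, again using relative positions. For every $t$, we obtain a crown of order $t$ whose colors form a table indexed by $(|J|,|J'|)\in[3]^2$. There are finitely many tables, so one of them occurs for infinitely many $t$, and hence for all $t$. A voter and two alternatives involve at most three rows and three columns. The table therefore determines the profile, and we hard-wire it into the algorithm.
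\end{proof}

\paragraph{Sparse graphs.}
A graph class is \emph{nowhere dense} if there is no $r\ge2$ such that, for every $t$, some member has as a subgraph $K_{t,t}$ with each edge replaced by a path of length $r$. This is equivalent to the usual definition. Taking unions of $p$ classes of a low tree-depth coloring gives the following.

\begin{fact}[Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO}]\label{fact}
There is an algorithm that, given a graph $G$ and an integer $p$, outputs vertex sets, called \emph{pieces}, such that any $p$ vertices lie in a common piece and no piece contains a path on $2^p$ vertices. On a nowhere dense class, for fixed $p$ and $\varepsilon>0$, it outputs $O(|G|^\varepsilon)$ pieces in polynomial time, with an absolute constant as the exponent.
\end{fact}

A depth-first search forest of a piece has depth less than $2^p$. Hence a copy of a given labeled graph on at most $p$ vertices can be found by dynamic programming on each piece.

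All our reductions share the following construction.

\begin{construction}\label{con}
Given a bipartite graph, take a sufficiently large crown from Lemma~\ref{lem:build}. Identify the vertices on one side with hubs $u_i$ and those on the other side with hubs $w_j$. Keep all alternatives, but keep only the voters of the paths that correspond to edges. An inner alternative of such a path is a \emph{source}, a \emph{relay}, or a \emph{sink} if two, one, or none of its arcs leave it.
\end{construction}

\section{Proof for Theorem~\ref{thm:cc}}\label{sec:cc}

\subsection{Domains with alternating crowns}

Apply Construction~\ref{con} to $H$ with alternating $\ell$-crowns. Each path has $\ell/2$ sources, $\ell/2-1$ sinks, and no relay. Let $S$ be the number of sources, and set $k:=S-d$ and $\beta:=\ell g\Delta/2$. Each voter has misrepresentation $1$ for her second choice, and $\beta$ plus the rank for every later one.

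For the forward direction, assign the voters on the paths of the regular subgraph to their second choices and all other voters to their tops. This costs $\beta$ and uses $S-g\Delta/2+g=k$ alternatives.

For the backward direction, take a solution, and let $F$ be the set of edges whose paths have no used source. The budget gives $|F|\le g\Delta/2$. Both neighbors of an unused source are used. Thus a path in $F$ has all its sinks and both its hubs used. On any other path, fix a used source and map each unused source to the adjacent sink in the direction of that source. This map is injective, so at least $\ell/2$ inner alternatives of the path are used. Hence $k\ge S-|F|+|V(F)|$, that is, $|F|\ge|V(F)|+d$. It follows that $1\le|V(F)|\le g$, and then that $|F|\ge\Delta|V(F)|/2$. So $H$ is not a no-instance.

\subsection{Domains without alternating crowns}

The graph joining each top to its possible replacements need not be nowhere dense. We grow a nowhere dense part of it in rounds, and show that this part contains a solution. Below, \emph{bounded} means bounded by a function of $\beta$, and to \emph{guess} means to branch over all possibilities.

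Let $T$ be the set of tops. We may assume that $|T|>k$ and $\beta\ge1$. We view a solution as a set $W$ of at most $k$ alternatives, where each voter is represented by her favorite member and each member represents somebody. For the analysis, fix a solution $W$ that \emph{minimizes the number of voters represented outside $T$}. Let $R:=T\setminus W$ and $A:=W\setminus T$. A voter is \emph{moved} if her top is in $R$, so at most $\beta$ voters are moved. Let $X$ be the set of alternatives that some moved voter ranks at or above her representative. Since $\mu$ is at least the rank, $|X|\le2\beta$. Also $R\cup A\subseteq X$.

\paragraph{Colors and labels.}
Using a perfect hash family~\cite{AYZ}, guess a coloring of $C$ with $2\beta$ colors that is injective on $X$. Guess the colors of $X\cap W$. Call the alternatives with these colors \emph{white}, and the others \emph{black}. The \emph{target} of a voter is her favorite white alternative, and her \emph{list} is her order up to and including the target. The target of a moved voter is her representative.

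A black top is \emph{eligible} if assigning its voters to their targets costs at most $\beta$ and the coloring is injective on the union of their lists. All members of $R$ are eligible. For a voter whose top is eligible, her \emph{link} is the edge between her top and her target.

The \emph{label} of an alternative records its color and whether it is a top. For an eligible top it also records, for each of its voters in a fixed order, these two data for every list entry and the misrepresentation of the target. The number of labels is bounded. The voters of two eligible tops with the same label correspond to each other.

Let $\varphi\colon R\cup A\to C$ preserve labels. Then $\varphi$ is injective, and
\[W_\varphi:=(T\setminus\varphi(R))\cup\varphi(A)\]
has size $|W|$. For a moved voter $v$ with top $a$ and representative $b$, let $v'$ be the corresponding voter of $\varphi(a)$. We observe:
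\begin{equation}\label{eq:copy}
\text{If $b\in T$, or if $b\in A$ and $\varphi(a)\varphi(b)$ is a link, then the target of $v'$ is in $W_\varphi$.}
\end{equation}
In the first case, this target is a white top, while $\varphi(R)$ is black. In the second case, the target and $\varphi(b)$ have the same color and both occur in lists of voters of $\varphi(a)$, so they are equal.

\paragraph{Rounds.}
Let $G_0$ be the edgeless graph on $C$. In round $h=1,\dots,\beta$, apply Fact~\ref{fact} to $G_{h-1}$ with $p=2\beta$, and guess a piece $U\supseteq R\cup A$. Compute a depth-first search forest of $G_{h-1}[U]$, and put an artificial root above its trees.

Define the \emph{type} of a node from the leaves upwards. It consists of the node's label, its depth, the depths of the ancestors adjacent to it, and the number of its children of each type, truncated at $\beta+1$. The number of types is bounded. A node is \emph{rare} if its parent has at most $\beta$ children of its type. Let $Q(z)$ consist of $z$ and all nodes reached from $z$ by repeatedly stepping to a rare child. This set has bounded size.

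A voter with an eligible top $a\in U$ is \emph{safe} if every other black top $c$ in her list lies in $U$ and satisfies $c\in Q(z)$, where $z$ is the lowest common ancestor of $a$ and $c$. We obtain $G_h$ from $G_{h-1}$ by adding the links of all safe voters.

\begin{claim}\label{cl:progress}
If all guesses are right, then $G_\beta$ contains the link of every voter represented in $A$.
\end{claim}

\begin{proof}
Call such a voter \emph{pending} in round $h$ if her link is not in $G_{h-1}$. It suffices to show that if there are pending voters, then one of them is safe. Suppose that none is.

Define a random map $\varphi$ from the tree to itself. Fix the root, and map each other node $y$ independently to a uniformly random child of $\varphi(\mathrm{parent}(y))$ that has the type of $y$. This map preserves labels. It also preserves the edges of $G_{h-1}[U]$, since each of them joins a node to an ancestor.

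Let $v$ be pending, with top $a$. Every black top in her list is in $R\subseteq U$. As $v$ is not safe, one of them, say $c$, lies in the subtree of a non-rare node $y$ such that $a$ is outside this subtree. Let $c'$ be the entry corresponding to $c$ in the list of $v'$. Condition on all choices outside the subtree of $y$. This fixes $\varphi(a)$ and hence $c'$, while $\varphi(y)$ is uniform among at least $\beta+1$ siblings. So $\varphi(c)=c'$ has probability at most $1/(\beta+1)$. By the union bound, we can fix $\varphi$ such that $\varphi(c)\ne c'$ for every pending voter.

The alternative $c'$ is a top with the color of $c$, and $\varphi(c)$ is the only member of $\varphi(R)$ with this color. Hence $c'\in W_\varphi$. Together with \eqref{eq:copy} for the other moved voters, this shows that the list of every $v'$ meets $W_\varphi$. Thus $W_\varphi$ costs no more than $W$. All black members of $W_\varphi$ are tops. Therefore $v'$ is represented outside $T$ only if $v$ is represented in $A$ and is not pending. After dropping unused members from $W_\varphi$, this contradicts the choice of $W$.
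\end{proof}

\begin{claim}\label{cl:sparse}
For fixed $\beta$, the graphs $G_h$ that arise in any branch on any profile from $\D$ form a nowhere dense class.
\end{claim}

\begin{proof}
Otherwise, for some fixed $r$, the graphs $G_\beta$ contain arbitrarily large bicliques whose edges are replaced by paths of length $r$. In this proof, bounds may also depend on $r$. Black vertices have degree at most $\beta$, so the branch vertices are white. The \emph{level} of a voter is the first round in which she is safe.

For each cell $(i,j)$ we collect some voters. First, for every edge of the path $(i,j)$, collect a voter who added this edge. Then proceed recursively. Suppose that a collected voter has level $h$ and top $a$, and that $c$ is another black top in her list. If the tree path from $a$ to $c$ in round $h$ avoids the artificial root, collect for each of its edges a voter of level less than $h$ who added it. Levels decrease, so a cell collects a bounded number of voters.

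Color each cell by the shape of its collection: the levels, the labels of the list entries, and which voters were collected for which purpose. Apply Lemma~\ref{lem:clean} with a large $t$, once to make the shape constant and once more with the list entries as symbols. Let $u$ and $w$ be the symbols of the two branch vertices. The inner vertices of the path $(i,j)$ are private symbols.

We first show the following.
\begin{quote}
$(*)$ Suppose that a collected voter of level $h$ with top $a$ has a private black top $c\ne a$ in her list. Then $a$ and $c$ are joined by a path of private symbols whose edges are links of collected voters of level less than $h$.
\end{quote}
Let $y$ be a node on the tree path from $a$ to $c$. By safety, $c\in Q(z)$, where $z$ is $y$ or an ancestor of $y$. The tree of round $h$ is the same for all cells, so each value of $y$ leaves a bounded number of values for $c$. As $c$ is private and $t$ is large, $y$ cannot have the same value on $t$ cells. So $y$ is not the artificial root, and it is private. This proves $(*)$.

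Now form a multigraph whose vertices are $u$, $w$, the private white symbols, and the private black tops. For each collected voter whose target is a vertex, join every private black top in her list to her target, and give these edges her level. This multigraph contains a $u$--$w$ path. Choose one that lexicographically minimizes its numbers of edges of levels $\beta,\beta-1,\dots,1$.

Let $cb$ be an edge of the chosen path, where $b$ is white, and let its voter have level $h$. Suppose that her list contains a third symbol $c'$ of the path. Then $c'$ is a private black top. There are two cases.
\begin{itemize}
\item If $c'$ lies on the side of $c$, replace the subpath from $c'$ to $b$ by the single edge $c'b$ of level $h$.
\item If $c'$ lies on the side of $b$, replace the subpath from $c$ to $c'$ by a walk with levels less than $h$, which exists by $(*)$.
\end{itemize}
Both replacements contradict minimality, so there is no such $c'$.

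Delete all alternatives except the values of the symbols on the chosen path. Distinct symbols have disjoint images, so in every cell the voter of the edge $cb$ now has an order beginning with $c\succ b$. The path alternates between white and black, and both its ends are white. We have found an alternating crown of order $t$ and bounded length. Some length occurs for infinitely many $t$, which contradicts the assumption on $\D$.
\end{proof}

To finish, guess the labeled graph on $R\cup A$ formed by the links of the voters represented in $A$. Search for a copy $\varphi$ of it in $G_\beta$, and accept if $W_\varphi$ has size at most $k$ and cost at most $\beta$. If the guesses are right, a copy exists by Claim~\ref{cl:progress}, and every copy is accepted by \eqref{eq:copy}. By Claim~\ref{cl:sparse} and Fact~\ref{fact} with $\varepsilon=1/(\beta+1)$, the choices of pieces give $f(\beta)\cdot|I|$ branches in total. The running time is therefore $f(\beta)\cdot|I|^{O(1)}$ for some $f$. \qed

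\section{Proof for Theorem~\ref{thm:mo}}\label{sec:mo}

\subsection{Domains with crowns or capped crowns}

We first express regularity as a condition on loads. Let $\gamma\ge2$ be an even constant, and set
\[L:=\gamma\Delta-1,\qquad e:=(L+1)d.\]
Obtain a bipartite graph $H^*$ from $H$ by replacing each edge with a path of $\gamma(\Delta-2)$ edges. The $s$-th edge of such a path \emph{offers} $\gamma+s-1$ to its first end and $L-(\gamma+s-1)$ to its second end. All offers lie between $\gamma$ and $L-\gamma$. An original vertex is offered $\gamma$ by each incident edge, and the two offers to a new vertex sum to $L+1$.

Call $F\subseteq E(H^*)$ \emph{exact} if it offers a total of $L+1$ to every vertex that it touches. The exact sets are the subdivisions of the $\Delta$-regular subgraphs of $H$. So an exact set of size $e$ exists if and only if $H$ is a yes-instance. Such a set touches $eL/(L+1)=Ld$ vertices. Note that $|E(H^*)|>e$.

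Let $\D$ have ordinary or capped $\ell$-crowns. Set $\gamma:=4\ell$ and apply Construction~\ref{con} to $H^*$. On each path, give every arc a \emph{weight} equal to the offer to the hub toward which it points. Replace its witness by that many copies, called \emph{mobile} voters. The two weights at a source or a sink sum to $L$. At each relay, add further copies of the witness of its outgoing arc, called \emph{immobile} voters, until the relay is the top of $L+1$ voters.

Suppose that each path has $p$ arcs pointing toward $u_i$ and $p'$ arcs pointing toward $w_j$. Set $\lambda:=2pp'$ and $\beta:=\lambda eL=O(g\Delta^3)$. A mobile voter's misrepresentation for the head of her arc is $2p'$ for arcs of the first kind and $2p$ for arcs of the second kind. If the arc is capped, her misrepresentation for the hub in her second position is $1$. Every other nonzero misrepresentation is $\beta$ plus the rank. Thus, assigning all mobile voters of one path to their heads costs $\lambda L$.

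Let there be $S$ sources and $S'$ relays, and set $k:=S+S'-d$. Then $n=Lk+S'+Ld$, and $0<S'+Ld<k$ because $S>e$. Hence an assignment is valid if and only if every used alternative represents $L$ or $L+1$ voters and exactly $S'+Ld$ alternatives are \emph{full}, i.e., represent $L+1$ voters.

For the forward direction, take an exact set of size $e$. Assign the mobile voters on its paths to their heads and all other voters to their tops. All relays and $Ld$ hubs are full, every other used alternative has $L$ voters, and the cost is $\beta$.

For the backward direction, take a valid assignment of cost at most $\beta$. The \emph{flow} of an arc is the number of its voters assigned to its head. Only $L$ voters can afford a given source or sink, so it receives all of them or none. Every relay is used because of its immobile voters. Call a relay \emph{short} if it is not full. Split each path into maximal directed subpaths, called \emph{runs}. Along a run the weight is constant. The flow increases by one at each short relay and is otherwise constant.

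In an ordinary crown, the \emph{arm} of a path at a hub is the run ending in that hub. In a capped crown, it is the run starting with the capped arc next to that hub; this run ends in a sink. The two arms of a path share no relay. Call a hub \emph{good} if it is full and no arm at it has a short relay. Only hubs and relays can be full, so the number of full hubs is $Ld$ plus the number of short relays. Each short relay lies on at most one arm. Hence at least $Ld$ hubs are good.

\begin{claim}\label{cl:monroe}
If a path sends voters to a good hub, then their number equals the offer to that hub, and the voters of the path cost more than $\lambda(L-\gamma)$. If both its hubs are good, they cost at least $\lambda L$.
\end{claim}

\begin{proof}
In an ordinary crown, the arm has constant positive flow. So its source is unused, and the flow equals the weight. In a capped crown, the source next to the hub is unused. If the arm has flow zero, the hub receives all $L$ voters of this source. Otherwise, the sink of the arm is used, so the constant flow equals the weight, and the hub receives exactly the offer. Every positive contribution to the hub is thus at least $2$. Since the contributions sum to $L+1$, none of them equals $L$. This proves the first statement.

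Next, we show that all sources of the path are unused and all its sinks are used. At an unused source without a capped arc, both runs have flow equal to their weight, so the sinks in which they end are used. At a used sink, both incoming arcs have flow at least $\gamma>\ell$. Both runs then start with positive flow, so their sources are unused. We apply these two rules along the path, starting from the source of the arm in an ordinary crown and from the sink of the arm in a capped crown.

Consequently, the flow equals the weight on every run that starts with an uncapped arc. On a capped arm, the flow equals the weight on the last arc, so it is at least the weight minus $\ell$ throughout. The path therefore costs at least $\lambda L-2\lambda\ell>\lambda(L-\gamma)$. If both hubs are good, all flows equal their weights, and the cost is at least $\lambda L$.
\end{proof}

Let $F$ be the set of edges whose paths send voters to a good hub. By Claim~\ref{cl:monroe}, each of these paths costs at least $\lambda$ times the number of voters that it sends to good hubs, and strictly more unless both its hubs are good. The good hubs receive at least $Ld(L+1)=eL$ voters, while $\beta=\lambda eL$. Hence every edge of $F$ joins two good hubs, and $|F|=e$. So $F$ is exact, as required.

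\subsection{Domains with neither crowns nor capped crowns}

Let $L:=\lfloor n/k\rfloor$, and let the \emph{score} of an alternative be the number of voters who rank it first. A solution moves at most $\beta$ voters away from their tops. If $L>2\beta$, the used alternatives must be exactly those of score greater than $\beta$, and a minimum-cost flow finds the best assignment. So assume that $L\le2\beta$. We reject if some score exceeds $3\beta+1$.

Here, the \emph{list} of a voter consists of her first $\beta+1$ alternatives. Let $G$ be the bipartite graph joining each voter to the members of her list. Label alternatives by their scores and edges by their misrepresentations, truncated at $\beta+1$.

A solution is described by a subgraph on at most $3\beta$ vertices: the moved voters, with the edges to their tops and to their representatives. This subgraph must contain all alternatives whose score is not $0$, $\lfloor n/k\rfloor$, or $\lceil n/k\rceil$. We know the number of these alternatives and the number of tops. So whether a subgraph describes a solution depends only on its labeled isomorphism type. We try all suitable types using Fact~\ref{fact}. The following claim bounds the running time.

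\begin{claim}
For fixed $\beta$, the graphs $G$ that arise from $\D$ form a nowhere dense class.
\end{claim}

\begin{proof}
Otherwise they contain arbitrarily large bicliques whose edges are replaced by paths of a fixed length. Voters have bounded degree, so the branch vertices are alternatives. Apply Lemma~\ref{lem:clean} with $t>3\beta+1$, taking as symbols the list entries of the voters on the path $(i,j)$. Different cells have different voters and scores are at most $3\beta+1$, so the first entry of every list is private.

Among these voters and symbols, choose a shortest sequence $a_0,v_1,a_1,\dots,v_r,a_r$ such that $a_0$ and $a_r$ are the symbols of the branch vertices of the row and of the column, the other $a_s$ are private, and the list of $v_s$ contains $a_{s-1}$ and $a_s$. By minimality, this list contains no other symbol of the sequence.

If $v_1$ prefers $a_1$ to $a_0$, delete all alternatives except the values of $a_0,\dots,a_r$. Each cell then gives a path in the top graph whose first arc points to $a_0$.

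Otherwise, let $x$ be the top of $v_1$. It is private and differs from all $a_s$. If $x$ is in the list of some $v_s$ with $s\ge2$, then $s=2$ by minimality, and replacing $a_1$ by $x$ returns us to the previous case. If not, keep the values of $x$ as well as those of $a_0,\dots,a_r$. The order of $v_1$ then begins with $x\succ a_0\succ a_1$. Each cell gives a path $a_0,x,a_1,\dots,a_r$ with an arc $x\to a_0$, a capped arc $x\to a_1$, and all further arcs in the top graph.

Finally, take $t=\tau^2$ with $\tau\ge2$, and assign a distinct column $\kappa$ to each pair $(i,j)\in[\tau]^2$. Join the paths of the cells $(i,\kappa)$ and $(\tau+j,\kappa)$ at their common end $a_r$. This gives a $2r$-crown or a capped $(2r+2)$-crown of order $\tau$. As $r$ is bounded and $\tau$ is arbitrarily large, this contradicts the assumption on $\D$.
\end{proof}

This completes the proof of Theorem~\ref{thm:mo}.

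\paragraph{The two criteria differ.}
Take $4$-crowns oriented as $a_0\leftarrow a_1\leftarrow a_2\to a_3\to a_4$, where every witness continues after her first two alternatives according to one common order. Let $\D$ be the hereditary domain that they generate. It has crowns. Consider a profile in $\D$, and remove from its top graph the two alternatives that come first in the common order. What remains is a subgraph of the original crown. There, only hubs have degree greater than two, and no alternating path joins two hubs. So $\D$ has no alternating crowns. On this domain, CC is tractable and Monroe is intractable.

\section{Proofs for Theorem~\ref{thm:borda} and Corollary~\ref{cor}}\label{sec:borda}

\paragraph{Theorem~\ref{thm:borda}(a) for CC.}
Use the reduction of Section~\ref{sec:cc} with $\ell=2$ and the Borda function, so $\beta=g\Delta$. The forward direction is unchanged. For the backward direction, suppose that $H$ is a no-instance and that there is a solution with $x$ unused sources and $y$ used hubs. Then $x\ge d+y$ and $2x\le\beta$, so $y\le g$. The two voters of an unused source cost at least $2$, and at least $3$ unless both its hubs are used. If $y=0$, the cost is at least $3d>\beta$, since $\Delta\ge7$. Otherwise, the used hubs span fewer than $\Delta y/2$ edges, so the cost exceeds
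\[3(d+y)-\Delta y/2\;\ge\;3(d+g)-\Delta g/2\;=\;\beta.\]
Both cases are contradictions.

\paragraph{Theorem~\ref{thm:borda}(a) for Monroe.}
Use the reduction of Section~\ref{sec:mo} with $\ell=2$, the Borda function, and $\beta:=eL$. There are no relays or sinks. Place the vertices of $H^*$ on rows and columns whose indices are multiples of $\beta+2$, and leave $\beta+1$ spare rows and columns at the end. The forward direction is unchanged.

Consider a voter of the cell $(i,j)$ and the source of another kept cell $(i',j')$, say with $i'\ne i$. The rows $i'+s$ with $|s|\le\beta+1$ all lie on the same side of $i$. By Lemma~\ref{lem:build}, the voter ranks the inner alternatives of the cells $(i'+s,j')$ monotonically in $s$. So the source has rank greater than $\beta$. The case $j'\ne j$ is symmetric.

In a solution, each source therefore represents exactly its own $L$ voters or nobody. So none of the $Ld$ full alternatives is a top, and together they represent $Ld(L+1)=\beta$ voters. Each of these voters must be assigned to her second choice, and all other voters to their tops. Hence the unused sources form an exact set of size $e$.

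\paragraph{Theorem~\ref{thm:borda}(b).}
Take an instance from the reduction of Section~\ref{sec:cc} or Section~\ref{sec:mo}. Its misrepresentations are polynomially bounded. For each voter $v$, add blockers to her order until every original alternative $c$ has rank $\mu(v,c)$. The blockers of other voters come after all original alternatives and have rank greater than $\beta$. So a blocker can represent only its own voter. Under Monroe it cannot be used, as $L\ge2$. Under CC, reassigning that voter to her top increases neither the cost nor the number of used alternatives. The Borda instance is thus equivalent to the original one. \qed

\paragraph{The tractable cases of Corollary~\ref{cor}.}
If a hereditary domain has crowns or capped crowns, then its top graphs contain subdivisions of every $K_{t,t}$. In the capped case, this is seen by deleting $a_1$ and $a_{\ell-1}$ from each path. It therefore suffices to show that the top graphs are planar or have bounded degree.
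\begin{itemize}
\item A profile is \emph{$s$-Euclidean} if voters and alternatives can be placed in $\mathbb R^s$ so that each voter ranks the alternatives by distance. For $s=2$, every arc $a\to b$ gives a disk containing $a$, $b$, and no other alternative. So the top graph is contained in a Delaunay graph and is planar.
\item A profile is \emph{$s$-crossing} if the voters can be ordered so that any two alternatives change their relative order at most $s$ times. For $s=2$, assign rays from the origin to the voters in this order. Draw each alternative as a closed curve with radius $m$ minus its rank on each ray, interpolating linearly in the angle. Two curves cross an even number of times and at most three times, so they bound pseudo-disks. Every arc $a\to b$ gives a point lying in exactly the pseudo-disks of $a$ and $b$. The graph of all such pairs is planar~\cite[Theorem~16]{Kes}.
\item A group of voters is \emph{single-peaked} if every prefix of their orders is an interval of one common axis. The first two choices are then neighbors on the axis. With $s$ groups, every alternative has at most $2s$ neighbors in the top graph.
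\end{itemize}

\paragraph{The intractable cases of Corollary~\ref{cor}.}
By Theorem~\ref{thm:borda}(a), it suffices to find $2$-crowns.
\begin{itemize}
\item In $\mathbb R^3$, put alternatives at $x_i=(i,0,0)$ and $y_j=(0,j,1)$. Put a voter at $(i,j,z)$, where $z$ solves $i^2+(z-1)^2=j^2+z^2-\frac12$. Her order begins with $y_j\succ x_i$, and a small perturbation breaks later ties. The top graph contains all arcs $y_j\to x_i$, and hence arbitrarily large $2$-crowns.
\item For $3$-crossing profiles, list the arcs of a $2$-crown in blocks according to their heads $u_1,\dots,u_t,w_1,\dots,w_t$. Start with the alternatives in order of first appearance, tails before heads. For each arc, move its head and then its tail to the front, and let the resulting order be its witness. Two hubs swap once. Two sources are moved four times in total, and the first move does not swap them. A source and a hub not adjacent to it swap at most three times. A source and an adjacent $u_i$ swap at most twice in the block of $u_i$ and once afterwards. A source and an adjacent $w_j$ swap only in the block of $w_j$, at most three times.
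\item A profile is \emph{group-separable} if every set of at least two alternatives splits into two nonempty parts such that each voter ranks one part entirely above the other. Number the alternatives of a $2$-crown with the sources first. Let the witness of $a\to b$ rank $a$, then $b$, and then the rest in decreasing order. In any set, every voter ranks the smallest member first or last. So the profile is group-separable. \qed
\end{itemize}

\section{Proof for Lemma~\ref{lem:source}}\label{sec:eth}

Deciding whether a bipartite graph contains $K_{h,h}$ is W[1]-hard for $h$~\cite{Lin}. Among the bipartite graphs on at most $2h$ vertices, only $K_{h,h}$ has average degree at least $h$. Setting $g:=2h$ and $\Delta:=h$ proves the first statement.

For the second statement we need a much sparser pattern. We use that, under the ETH, there is a $\delta>0$ such that $3$-coloring of $N$-vertex graphs of maximum degree four cannot be solved in $O(2^{\delta N})$ time~\cite{CFG}. Given $\varepsilon\in(0,1)$, fix $r$ with $(r+3)(1-\varepsilon)\le r-2$. Let $q$ be a large constant, and set
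\[g:=2rq^r,\qquad \Delta:=rq,\qquad a:=\lfloor q/(128\,r\ln g)\rfloor.\]
A \emph{line} always means an axis-parallel line.

\paragraph{Routing.}
Give each point of $[a]^r$ a set of $b:=4\lceil N/a^r\rceil$ slots. Place the half-edges of the input graph into the slots in two ways. In the first placement, the half-edges at each vertex share a point. In the second, the two halves of each edge share a point. Extend the map between the placements to a permutation of $[a]^r\times[b]$. Every such permutation is a product of $2r+1$ permutations, each of which changes only one coordinate. This is the rearrangeability of Bene\v{s} networks~\cite{Benes}.

The \emph{record} of a point lists one of three colors for each of its slots at each of the $2r+2$ stages. We impose three kinds of conditions: half-edges at the same vertex have equal colors at the first stage, colors travel with the permutations, and the halves of each edge have different colors at the last stage. Each condition involves only points on one line. The conditions can all be satisfied if and only if the graph is $3$-colorable.

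\paragraph{Encoding.}
Let $B:=2g$, fix a prime $p>qB$, and let $M$ be minimal such that $p^{MB^r}$ is at least the number of records. Consider $M$-tuples of polynomials in $\mathbb F_p[X_1,\dots,X_r]$ of degree less than $aB$ in each variable. The \emph{value} of such a tuple at a point $x\in[q]^r$ is its residue modulo $(X_1-x_1)^B,\dots,(X_r-x_r)^B$. By the Chinese remainder theorem, the values on $[a]^r$ can be prescribed arbitrarily. Encode records injectively as point values.

The \emph{value} on a line in direction $s$ is the residue modulo the $r-1$ polynomials for the other directions. A line value is thus a tuple of $MB^{r-1}$ univariate polynomials of degree less than $aB$. Reducing it modulo $(X_s-x_s)^B$ is a linear map $\pi_x$ that gives the value at the point $x$ of the line. For a line meeting $[a]^r$, a value is \emph{admissible} if its point values in $[a]^r$ encode records that satisfy all conditions on this line. For other lines, every value is admissible.

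\begin{claim}\label{cl:expand}
Every set $Y$ of values of one line with $1\le|Y|\le g$ satisfies
\[\sum_x\bigl(|Y|-|\pi_x(Y)|\bigr)\le2a|Y|\ln|Y|,\]
where $x$ ranges over the $q$ points of the line.
\end{claim}

\begin{proof}
We first show, following~\cite{GK}, that every subspace $U$ of dimension at most $g$ satisfies
\begin{equation}\label{eq:design}
\sum_x\dim(U\cap\ker\pi_x)\le2a\dim U.
\end{equation}
Suppose that $U$ consists of single polynomials. As $p>aB$, the Wronskian of a basis of $U$ is nonzero, and its degree is at most $aB\dim U$. Choosing a basis that extends a basis of $U\cap\ker\pi_x$ shows that the Wronskian vanishes at $x_s$ to order at least $(B-g)\dim(U\cap\ker\pi_x)$. Since $B-g=B/2$, this gives \eqref{eq:design}. For tuples, let $U_1$ and $U_2$ be the image and the kernel of the projection of $U$ to its first component. Then $\dim(U\cap\ker\pi_x)\le\dim(U_1\cap\ker\pi_x)+\dim(U_2\cap\ker\pi_x)$, and \eqref{eq:design} follows by induction on the number of components.

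Christ et al.~\cite[Theorem~2.5]{CDKSY} prove the following for linear maps $\pi_x$ on a finite-dimensional space over any field and $\theta\in[0,1]$. If $\dim U\le\theta\sum_x\dim\pi_x(U)$ for all subspaces $U$, then $|Y|\le\prod_x|\pi_x(Y)|^\theta$ for all nonempty finite sets $Y$. By \eqref{eq:design}, this applies to the span of $Y$ with $\theta=1/(q-2a)$. The AM--GM inequality now gives
\[\sum_x|\pi_x(Y)|\ge q|Y|^{1-2a/q}\ge q|Y|-2a|Y|\ln|Y|.\qedhere\]
\end{proof}

\paragraph{The graph $H$.}
Let $\Gamma$ have $r$ copies of each point of $[q]^r$ and $q$ copies of each line. Join every copy of a point to every copy of a line through it. Then $\Gamma$ is bipartite, $\Delta$-regular, and edge-transitive. It has $g$ vertices and diameter at most $2r+2$.

Write $\partial S$ for the set of edges of $\Gamma$ leaving a vertex set $S$. A standard argument for edge-transitive graphs (see~\cite{BS}) gives
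\begin{equation}\label{eq:cut}
|\partial S|\ge q|S|/8\qquad\text{whenever }|S|\le g/2.
\end{equation}
Indeed, take a uniformly random shortest path between two independent uniformly random vertices. By symmetry, it uses each edge with probability at most $(2r+2)/(g\Delta/2)\le8/(gq)$. It crosses $\partial S$ with probability at least $|S|/g$.

The graph $H$ has a vertex for each point copy together with a point value, and for each line copy together with an admissible value. Two vertices are adjacent if they are adjacent in $\Gamma$ and the line value reduces to the point value. The size of $H$ and the time to construct it are $O_q(1)\cdot2^{O(N/a^{r-1})}$, where the constant in the exponent depends only on $r$.

For the forward direction, a proper $3$-coloring gives records that satisfy all conditions. Interpolate them by a tuple of polynomials. Its values form a copy of $\Gamma$ in $H$.

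For the backward direction, let $Z$ be a nonempty set of at most $g$ vertices of $H$. For a vertex $y$ of $\Gamma$, let $n_y$ be the number of its values in $Z$. Let $S_j:=\{y: n_y\ge j\}$ and $\sigma:=\sum_{j\ge2}|S_j|$. Suppose that $y$ is a line copy with value set $Y$ in $Z$ and that $y'$ is a copy of a point $x$ on this line. Then $H[Z]$ has at most $\min(n_y,n_{y'})+|Y|-|\pi_x(Y)|$ edges between the values of $y$ and $y'$. We sum this over the edges of $\Gamma$, using Claim~\ref{cl:expand} and the bound $n_y\ln n_y\le2(n_y-1)\ln g$ for $n_y\ge1$:
\[|E(H[Z])|\le\frac{\Delta|Z|}{2}-\frac12\sum_{yy'\in E(\Gamma)}|n_y-n_{y'}|+4ra\sigma\ln g.\]
The sum equals $\sum_{j\ge1}|\partial S_j|$. For $j\ge2$ we have $|S_j|\le g/2$, so \eqref{eq:cut} applies. Since $4ra\ln g\le q/32$, we obtain
\[|E(H[Z])|\le\frac{\Delta|Z|}{2}-\frac{|\partial S_1|}{2}-\frac{q\sigma}{32}.\]
If $H[Z]$ has average degree at least $\Delta$, then $\sigma=0$ and $\partial S_1=\emptyset$. As $\Gamma$ is connected, $Z$ then selects exactly one value for every vertex of $\Gamma$, and all edges of $\Gamma$ are present. All copies of a point have the same value, and these values agree with admissible line values. They therefore encode a proper $3$-coloring. Hence $H$ is a no-instance whenever the input graph is not $3$-colorable.

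Finally, $(g\Delta^3)^{1-\varepsilon}=O(q^{r-2})$. An algorithm as in the lemma would thus decide $3$-colorability in time $O_q(1)\cdot2^{O(Nq^{r-2}/a^{r-1})}$, where the constant in the exponent does not depend on $q$. As $a=\Theta(q/\log q)$, the exponent is less than $\delta N$ for large $q$. This contradicts the ETH. \qed

\end{document}
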